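# A short proof of the risk bounds for block thresholding under random censorship, with a corrected threshold for density derivatives

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G07; secondary 62N02, 60E15

*Keywords:* Block thresholding; Censored data; Convex order; Derivative of a density; Kaplan–Meier estimator; Rates of convergence

**Abstract.** We give an elementary proof of the $L_2$-risk bounds of Shirazi, Chaubey, Doosti and Nirumand (2012) for estimating the $d$-th derivative of a bounded density from right censored data. Estimation is on an interval whose right endpoint is exceeded by an observation with probability bounded away from zero. The main step compares the Kaplan–Meier estimator, by Jensen's inequality, with the empirical distribution of a smaller uncensored sample. Neither an asymptotic expansion nor Talagrand's inequality is needed. For $d=0$ the theorem is obtained as published. For $d\ge1$ we show that the published statement is false. We prove its rates, over its whole range of Besov indices, when the threshold at level $i$ is multiplied by $4^{id}$, the threshold constant exceeds an explicit bound, and the integration by parts that defines the estimator is valid. A second estimator dispenses with the last condition.

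## 1. Introduction

The modes, the inflection points and the score function of a lifetime distribution are all read from derivatives of its density. Kernel estimators of these derivatives go back to Bhattacharya (1967), and wavelet estimators to Hall and Patil (1995) and Prakasa Rao (1996). Thresholding wavelet coefficients one at a time costs a logarithmic factor in the risk. Hall, Kerkyacharian and Picard (1998), Cai (1999) and Chicken and Cai (2005) showed how thresholding in blocks can avoid it.

Lifetimes are often right censored, and the empirical coefficients are then integrals against the estimator of Kaplan and Meier (1958). Li (2003, 2008) studied the resulting density estimators. Shirazi, Chaubey, Doosti and Nirumand (2012), henceforth SCDN, considered the $d$-th derivative. Their Theorem 3.1 asserts the rate $n^{-2(s-d)/(2s+1)}$ over balls of $B^s_{p,q}$, with a logarithmic factor when $p<2$.

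The argument of Li (2008), which SCDN follow, rests on two substantial tools. One is an expansion of Kaplan–Meier integrals into averages of independent variables and a remainder, in the manner of Stute (1995). The other is the inequality of Talagrand (1994). Chesneau (2008) reduced the analysis of block thresholding to a moment condition and a concentration condition. These must still be verified in each model, and for non-Gaussian data Talagrand's inequality is again the usual means (Chesneau, 2007). For Kaplan–Meier integrals, Goldberg (2019) derived exponential bounds from the empirical process inequality of Bitouzé, Laurent and Massart (1999).

The present proof uses none of these results. It has three steps.

1. When at least $m$ observations exceed $T$, the Kaplan–Meier estimator on $[0,T]$ is a conditional expectation of the empirical distribution of $m$ independent *uncensored* lifetimes.
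2. The loss in a thresholded block is at most a deterministic term plus a convex function of the noise. Jensen's inequality therefore removes the censoring.
3. A block has only about $\log n$ coordinates, so a scalar exponential moment and a sum over finitely many directions control the noise.

Only geometric series then remain. The one probability bound that we quote is Hoeffding's bound for a binomial tail.

We have not seen the first step elsewhere. It is related to the redistribution of mass to the right of Efron (1967), and it applies Jensen's inequality as Hoeffding (1963) did for $U$-statistics and for sampling without replacement. The other two steps adapt familiar ideas: deterministic thresholding inequalities (Delyon & Juditsky, 1996), block oracle inequalities (Cai, 1999) and nets on the sphere (Vershynin, 2018, Chapter 4).

For $d\ge1$ the theorem of SCDN cannot be proved as printed. Their threshold is the same at every level, whereas the variance of a coefficient grows like $4^{id}$, and the risk of their estimator can tend to infinity. We insert this factor, as is customary in derivative estimation (see, e.g., Navarro, Chesneau, Fadili, & Sassi, 2013), and give an explicit threshold constant. We also state as a hypothesis an integration by parts that SCDN take for granted. For $d=0$ nothing is changed.

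Section 2 fixes the notation for wavelets and Besov spaces. Section 3 defines the estimator, states the results and compares them with the published theorem. Section 4 shows by two examples why the statement must be amended for $d\ge1$. The proofs are in the Appendix.

## 2. Preliminaries on wavelets and Besov spaces

Fix $L,T>0$ and an integer $d\ge0$, and put $D=[-L,T]$. We write $\|\cdot\|_2$ for the norm of $L^2(D)$, $|\cdot|_p$ for the $\ell_p$ norm of a vector, $|\cdot|=|\cdot|_2$, and $I(\cdot)$ for an indicator.

### 2.1. Wavelet system

Let $\{\phi_j\}\cup\{\psi_{ij}:i\ge0\}$ be an orthonormal basis of $L^2(D)$ whose members have $d$ continuous derivatives on $D$. We assume that the following hold for some $b\ge1$.

**(W1)** There are finitely many $\phi_j$. At level $i$, the index $j$ of $\psi_{ij}$ runs over at most $b2^i$ consecutive integers.

**(W2)** Each $\psi_{ij}$ is supported in an interval of length at most $b2^{-i}$, and no point lies in more than $b$ of the intervals of one level. Moreover $|\psi_{ij}^{(\nu)}|\le b2^{i(\nu+1/2)}$ for $0\le\nu\le d$.

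The sufficiently regular bases of Cohen, Daubechies and Vial (1993), which SCDN use, have these properties when the coarsest level is numbered $0$.

By (W2) and the Cauchy–Schwarz inequality, for all $i$, $x$ and $v=(v_j)$,

$$\sum_j\big(2^{-id}\psi^{(d)}_{ij}(x)\big)^2\le b^32^i,\qquad \Big\|\sum_jv_j2^{-id}\psi_{ij}^{(d)}\Big\|_2^2\le B|v|^2, \tag{2.1}$$

with $B=b^4$. From now on $B$ is any constant for which (2.1) holds. For $d=0$, orthonormality allows $B=1$.

### 2.2. Besov spaces

Let $s\ge0$, $1\le p,q\le\infty$ and $\sigma=s+1/2-1/p$. For a function $w$ put $w_j=\int_Dw\phi_j$ and $w_{ij}=\int_Dw\psi_{ij}$. As in Eq. (2.15) of SCDN, the Besov norm is

$$\|w\|_{B^s_{p,q}}=|(w_j)|_p+\Big(\sum_{i\ge0}\big(2^{i\sigma}|w_{i\cdot}|_p\big)^q\Big)^{1/q},$$

and $F^s_{p,q}(M,L)$ consists of the functions supported in $[-L,L]$ with norm at most $M$. We work with the sets

$$\mathcal B^s_p(M)=\big\{w:\ \|w\|_2\le M,\quad |w_{i\cdot}|_p\le M2^{-i\sigma}\text{ for all }i\ge0\big\}.$$

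By Hölder's inequality and (W1) when $p\ge2$, and by monotonicity of the $\ell_p$ norms when $p\le2$, the condition on the coefficients implies

$$|w_{i\cdot}|\le b^{1/2}M2^{-is}\quad(p\ge2),\qquad |w_{i\cdot}|\le M2^{-i\sigma}\quad(p\le2). \tag{2.2}$$

Hence, if $s>0$ and $\sigma>0$, then $F^s_{p,q}(M,L)\subset\mathcal B_p^s(M')$ for some $M'$ and every $q$.

## 3. Block thresholding estimator of the $d$-th derivative and its risk

Let $X_1,\dots,X_n$ be independent nonnegative lifetimes with distribution function $F$ and density $f$. Let $Y_1,\dots,Y_n$ be independent nonnegative censoring times, independent of the lifetimes, with an arbitrary distribution function $G$. The data are $Z_u=\min(X_u,Y_u)$ and $\delta_u=I(X_u\le Y_u)$. The distribution function $H$ of $Z_u$ satisfies $1-H=(1-F)(1-G)$. The Kaplan–Meier estimator is

$$\hat F_n(x)=1-\prod_{u:\,Z_{(u)}\le x}\Big(1-\frac{\delta_{(u)}}{n-u+1}\Big), \tag{3.1}$$

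where $\delta_{(u)}$ belongs to the order statistic $Z_{(u)}$.

The target is the weak derivative $f^{(d)}$ on $D$, which SCDN denote by $f_1^{(d)}$. Let $\alpha_j$ and $\beta_{ij}$ be its wavelet coefficients. The construction of SCDN starts from the identities

$$\alpha_j=(-1)^d\int_D\phi_j^{(d)}\,dF,\qquad \beta_{ij}=(-1)^d\int_D\psi_{ij}^{(d)}\,dF. \tag{3.2}$$

These are trivial for $d=0$. For $d\ge1$ they say that integration by parts leaves no boundary term. Since $f$ vanishes near $-L$, they hold if $f$ and its first $d-1$ derivatives vanish at $T$, or if the same is true of all the basis functions.

Define $\hat\alpha_j$ and $\hat\beta_{ij}$ by putting $\hat F_n$ in place of $F$ in (3.2). For $n\ge3$, let $l$ be $\log n$ rounded either way to an integer, and let $R=\lfloor\log_2(nl^{-2})\rfloor$. Let $\Gamma_{ik}$ be the set of indices $j$ of level $i$ with $(k-1)l<j\le kl$. The estimator is

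$$\hat f_d=\sum_j\hat\alpha_j\phi_j+\sum_{i=0}^R\sum_k I\Big(\frac1l\sum_{j\in\Gamma_{ik}}\hat\beta_{ij}^2>\frac{C4^{id}}n\Big)\sum_{j\in\Gamma_{ik}}\hat\beta_{ij}\psi_{ij}. \tag{3.3}$$

Apart from the factor $4^{id}$, this is Eq. (3.8) of SCDN.

For $A>0$ and $0<h\le1$, let $\mathcal P(A,h)$ be the set of lifetime densities such that $f\le A$ on $D$ and $1-H(T)\ge h$.

**Theorem 3.1.** *Assume (W1) and (W2). Let $\mathcal F$ be the set of $f\in\mathcal P(A,h)$ that satisfy $f^{(d)}\in\mathcal B^{s-d}_p(M)$ and (3.2). Fix*

$$C\ge32(2d+3)AB/h. \tag{3.4}$$

*Then the following bounds hold with a constant $C_0$ that depends on neither $n\ge3$ nor $G$.*

(i) *If $2\le p\le\infty$ and $s\ge d$, then*

$$\sup_{f\in\mathcal F}E\|\hat f_d-f^{(d)}\|_2^2\le C_0\,n^{-2(s-d)/(2s+1)}.$$

(ii) *If $1\le p<2$ and $s\ge\{2d+1+(2-p)/2\}/p$, then*

$$\sup_{f\in\mathcal F}E\|\hat f_d-f^{(d)}\|_2^2\le C_0\,(\log n)^{\frac{(2-p)(2d+1)}{p(2s+1)}}\,n^{-2(s-d)/(2s+1)}.$$

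Condition (3.2) can be avoided by differentiating the density estimator instead.

**Theorem 3.2.** *Assume (W1) and (W2), and let $s>d$. Let $\hat f_0$ be the estimator (3.3) of the density itself, with a fixed $C\ge32(2d+3)A/h$. Then (i) and (ii) hold with $(\hat f_0)^{(d)}$ in place of $\hat f_d$ and $\mathcal P(A,h)\cap\mathcal B^s_p(M)$ in place of $\mathcal F$.*

**Remark 3.1 (the function class).** All indices $(s,p,q)$ allowed by SCDN are covered by Theorem 3.1. Their supremum is written over $f^{(d)}\in F^s_{p,q}(M,L)$. By Section 2.2 this gives $f^{(d)}\in\mathcal B^s_p(M')\subset\mathcal B_p^{s-d}(M')$. In the extreme case $s=d=0$ one uses $\|f\|_2^2\le A$.

Their accompanying text puts the Besov condition on $f$ instead. This reading is also covered when $s>d$ and $s$ is below the regularity of the basis. The norm of Section 2.2 is then equivalent to the usual one (Cohen, 2003, Chapter 3), and $d$-fold differentiation maps $B^s_{p,q}$ boundedly into $B^{s-d}_{p,q}$ (Triebel, 1983, Section 2.3.8). Our proofs do not use these two facts.

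As in their text, $A$ bounds the density. Their threshold constant is defined through $1-H(T)$, so this number is held fixed in their supremum, and it serves as our $h$.

**Remark 3.2 (the threshold constant).** With $h=1-H(T)$, SCDN take

$$C=112.5\,A\big(C_2\|Q\|_2+\sqrt2\,C_1^{-1/2}\|Q\|_1\big)^2/h^2,$$

where the norms of $Q$ are taken on the line. For $d=0$ this choice satisfies (3.4), as we now check.

The function $Q(x-y)$ dominates the kernel of a nonzero orthogonal projection, so $\|Q\|_1\ge1$ by Young's inequality. The positive constants $C_1,C_2$ are those of Talagrand's bound

$$P\Big(\sup_g\nu_n(g)\ge t+C_2\mu\Big)\le\exp\{-nC_1\min(t^2/v,\ t/a)\}.$$

Here $\nu_n$ is the centred empirical measure, while $a$, $v$ and $\mu$ bound the functions, their variances and their Rademacher average (see Chesneau, 2007, Lemma 4.1). Apply it to a single random sign with $a=v=1$, $\mu=n^{-1/2}$ and $t=xn^{-1/2}$. By the central limit theorem, the standard normal tail at $x+C_2$ is at most $e^{-C_1x^2}$ for all $x>0$. This forces $C_1\le1/2$.

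Their constant is therefore at least $450A/h^2$, whereas (3.4) asks for $96A/h$. Thus Theorem 3.1 contains the published theorem for $d=0$. For $d\ge1$, condition (3.4) replaces their choice of $C$.

## 4. Two examples

In both examples the basis is that of Cohen et al. (1993), $T<L$, and there is no censoring, so that $\hat F_n$ is the empirical distribution function. The density $f$ is infinitely differentiable and supported in $(0,L)$, with $0<F(T)<1$.

**Example 1 (the published threshold fails for every $d\ge1$ and every $C$).** Let $f$ vanish near $T$, so that (3.2) holds. Let $\bar f_d$ be the estimator (3.3) without the factor $4^{id}$.

The density is bounded away from zero on some subinterval of $(0,T)$. For large $R$, this subinterval contains the supports of at least a fixed multiple of $2^R$ interior wavelets of level $R$. For each of them, $\|\psi_{Rj}^{(d)}\|_2^2$ is a fixed positive multiple of $4^{Rd}$. Hence, for some $\kappa>0$,

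$$E|\hat\beta_{R\cdot}-\beta_{R\cdot}|^2=\frac1n\sum_j\Big(\int_D(\psi^{(d)}_{Rj})^2f-\beta_{Rj}^2\Big)\ge\frac{\kappa2^{R(2d+1)}-\|f^{(d)}\|_2^2}{n}.$$

A discarded block has squared length at most $Cl/n$, and level $R$ has at most $b2^R/l+2$ blocks. Thresholding therefore changes $\hat\beta_{R\cdot}$ by a vector of squared length at most $C(b2^R+2l)/n$, which tends to $0$. Since $2^R\ge n/(2l^2)$, the inequalities of Bessel and Minkowski give, for some $\kappa'>0$ and all large $n$,

$$E\|\bar f_d-f^{(d)}\|_2^2\ge\kappa'\,n^{2d}(\log n)^{-4d-2}\longrightarrow\infty.$$

In SCDN, a factor $2^{id}$ is missing from the operator bounds displayed before their Eq. (3.13). It matters in their term $I_3$, for which they refer to the case $d=0$.

**Example 2 (condition (3.2) cannot be dropped from Theorem 3.1).** Let $d=1$ and $f(T)>0$. The span of the $\phi_j$ contains the constants, so $\phi_j(T)\ne0$ for some $j$. Integration by parts gives $E\hat\alpha_j=\alpha_j-f(T)\phi_j(T)$. The risk of (3.3) is thus at least $f(T)^2\phi_j(T)^2$ for every $n$, whatever the threshold.

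## Appendix. Proofs of Theorems 3.1 and 3.2

We begin with the comparison between censored and complete samples. It is the only place where the form of $\hat F_n$ is used. Let $N=\#\{u:Z_u>T\}$.

**Lemma A.1.** *Suppose that $F(T)<1$ and $1\le m\le n$. Let $g$ be a bounded Borel function with values in a Euclidean space, vanishing on $(T,\infty)$. Let $\Phi$ be a nonnegative convex function on that space. Then*

$$E\Big[\Phi\Big(\int g\,d\hat F_n\Big)I(N\ge m)\Big]\le E\,\Phi\Big(\frac1m\sum_{a=1}^mg(X_a)\Big).$$

**Proof.** By independence, it suffices to treat fixed censoring times. Put $S=1-F$ and $\hat S=1-\hat F_n$. Let $0=t_0<\dots<t_K=T$ consist of $0$, $T$ and the censoring times between them. Almost surely the lifetimes differ from each other and from all the $t_k$.

For $1\le k\le K$, let $U_k=\{u:Z_u>t_{k-1}\}$ be the set of subjects at risk just after $t_{k-1}$, and let $n_k$ be its size. Note that $n_k\ge N$. Nobody is censored in $(t_{k-1},t_k)$, so the successive deaths in this interval contribute the factors $1-1/n_k,\ 1-1/(n_k-1),\dots$ to (3.1). These telescope. If $n_k\ge1$, we obtain

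$$\hat S(t)=\hat S(t_{k-1})\,\frac{\#\{u\in U_k:X_u>t\}}{n_k},\qquad t_{k-1}\le t\le t_k. \tag{A.1}$$

We build a $K\times m$ array $(V_{ka})$, using independent auxiliary randomness for each row.

- If $n_k\ge m$, draw $m$ subjects from $U_k$ at random without replacement, and enter their lifetimes in row $k$ in the order drawn.
- If $n_k<m$, enter $m$ new independent variables having the law of $X_1$ given $X_1>t_{k-1}$.

In either case, replace every entry of row $k$ that exceeds $t_k$ by $\infty$. Put $X_a^*=\min_kV_{ka}$. Row $k$ takes values in $(t_{k-1},t_k]\cup\{\infty\}$, so for $t_{k-1}\le t\le t_k$,

$$\{X^*_a>t\}=\{V_{1a}>t_1,\ \dots,\ V_{k-1,a}>t_{k-1},\ V_{ka}>t\}. \tag{A.2}$$

We compute the probability of this event in two ways.

*Unconditionally.* Reveal which lifetimes are at most $t_{k-1}$, their values, and the auxiliary randomness of the first $k-1$ rows. This information determines $U_k$ and those rows. Given it, the $X_u$ with $u\in U_k$ are independent with survival function $S(t)/S(t_{k-1})$. Under either rule, the same is therefore true of the $m$ values entered in row $k$.

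It follows that all the $V_{ka}$ are independent, with $P(V_{ka}>t)=S(t)/S(t_{k-1})$ for $t_{k-1}\le t\le t_k$. By (A.2), the variables $X_1^*,\dots,X_m^*$ are independent and $P(X_a^*>t)=S(t)$ on $[0,T]$. With $g(\infty)=0$, the average $\bar g=m^{-1}\sum_ag(X_a^*)$ thus has the same law as $m^{-1}\sum_ag(X_a)$.

*Given $\mathbf X=(X_1,\dots,X_n)$, on the event $N\ge m$.* Every row is now drawn by the first rule. The rows are conditionally independent, and $V_{ka}$ comes from a uniformly chosen member of $U_k$. Hence $P(V_{ka}>t\mid\mathbf X)$ is the fraction in (A.1). By (A.1) and (A.2), $P(X_a^*>t\mid\mathbf X)=\hat S(t)$ on $[0,T]$, and so

$$\int g\,d\hat F_n=E(\bar g\mid\mathbf X)\quad\text{on }\{N\ge m\}.$$

By Jensen's inequality and $\Phi\ge0$, the left side in the lemma is at most $E\Phi(\bar g)$. □

From now on $f\in\mathcal P(A,h)$, and $c$ denotes constants that do not depend on $n,f,G,i$ or $k$. We may assume that $n$ exceeds such a constant, because for bounded $n$ the estimators and their targets are uniformly bounded in $L^2(D)$. Put

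$$m=\lceil nh/2\rceil,\qquad \tau=\tfrac12(Cl/n)^{1/2}.$$

For $g$ as in Lemma A.1, write

$$\xi=\int g\,d\hat F_n-\int g\,dF,\qquad \xi^*=\frac1m\sum_{a=1}^mg(X_a)-\int g\,dF.$$

The variable $N$ is binomial with mean at least $nh$. Hoeffding's (1963) bound $P(N\le EN-nx)\le e^{-2nx^2}$, $x>0$, gives $P(N<m)\le e^{-nh^2/2}$. Also $|\xi|\le2\sup|g|$. For any $t\ge0$, Lemma A.1 with $\Phi(y)=(|y-\int g\,dF|-t)_+^2$ now yields

$$E(|\xi|-t)_+^2\le E(|\xi^*|-t)_+^2+4\sup|g|^2\,e^{-nh^2/2}. \tag{A.3}$$

**Lemma A.2.** *Let $g$ have at most $l$ coordinates and vanish outside $D$. Suppose that $\sup|g|^2\le b^3n/l^2$ and that $\|\langle v,g\rangle\|_2^2\le B$ for all unit vectors $v$. If (3.4) holds, then*

$$E(|\xi|-\tau)_+^2\le c\,n^{-2d-2}.$$

**Proof.** By (A.3), it suffices to prove the bound for $\xi^*$.

Let $\mathcal V$ be a maximal set of unit vectors whose mutual distances exceed $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $\#\mathcal V\le5^l$. Every unit vector $w$ is within $1/2$ of some $v\in\mathcal V$, and then $\langle v,w\rangle=1-|v-w|^2/2\ge7/8$. Hence

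$$|\xi^*|\le\tfrac87\max_{v\in\mathcal V}\langle v,\xi^*\rangle.$$

Put $\lambda=m\tau/(2AB)$. For $v\in\mathcal V$, let $W=\frac{8\lambda}{7m}\langle v,g(X_1)\rangle$. Then $|W|\le c\tau\sqrt n/l\le cl^{-1/2}\le1$ for large $n$. Since $f\le A$ on $D$, we also have $EW^2\le\frac{64}{49}\lambda^2AB/m^2$. The inequality $e^x\le1+x+\frac34x^2$ for $|x|\le1$ gives $Ee^W\le\exp(EW+\frac34EW^2)$. Therefore

$$Ee^{\frac87\lambda\langle v,\xi^*\rangle}=\big(Ee^{W-EW}\big)^m\le e^{\lambda^2AB/m}=e^{\lambda\tau/2}.$$

Using $x_+^2\le\lambda^{-2}e^{\lambda x}$ and summing over $\mathcal V$, we get

$$E(|\xi^*|-\tau)_+^2\le\lambda^{-2}\,5^l\,e^{-\lambda\tau/2}.$$

By (3.4), $\lambda\tau/2\ge Chl/(32AB)\ge(2d+3)l$. Since $5<e^2$, $\lambda^{-2}\le c/n$ and $l\ge\log n-1$, the right side is at most $cn^{-1}e^{-(2d+1)l}\le cn^{-2d-2}$. □

**Proof of Theorem 3.1.** For any vectors $\theta$ and $\xi$, with $\eta=(|\xi|-\tau)_+$, we have

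$$\big|(\theta+\xi)I(|\theta+\xi|>2\tau)-\theta\big|\le\min(|\theta|,3\tau)+2\eta. \tag{A.4}$$

Indeed, if the indicator is $0$, the left side is $|\theta|$, and $|\theta|\le2\tau+|\xi|\le3\tau+\eta$. If it is $1$, the left side is $|\xi|\le\tau+\eta$, and $2\tau<|\theta|+\tau+\eta$ shows that $\tau\le\min(|\theta|,\tau)+\eta$.

Let $g_{ij}=(-1)^d2^{-id}\psi_{ij}^{(d)}$ on $D$ and $g_{ij}=0$ elsewhere. By (3.2) and the definition of $\mathcal F$,

$$\theta_{ij}:=\int g_{ij}\,dF=2^{-id}\beta_{ij},\qquad |\theta_{i\cdot}|_p\le M2^{-i\sigma}.$$

Let $2^{id}\tilde\theta_{ij}$ be the coefficient of $\psi_{ij}$ in $\hat f_d$, and put

$$\rho^2=\sum_jE(\hat\alpha_j-\alpha_j)^2,\qquad \rho_i^2=E|\tilde\theta_{i\cdot}-\theta_{i\cdot}|^2,\qquad \omega_i^2=\sum_k\min\Big(\sum_{j\in\Gamma_{ik}}\theta_{ij}^2,\ \frac ln\Big).$$

By Parseval's identity,

$$E\|\hat f_d-f^{(d)}\|_2^2=\rho^2+\sum_{i\ge0}4^{id}\rho_i^2\le\Big(\rho+\sum_{i\ge0}2^{id}\rho_i\Big)^2. \tag{A.5}$$

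For $i>R$ we have $\rho_i=|\theta_{i\cdot}|$. For $i\le R$, the vector $g=(g_{ij})_{j\in\Gamma_{ik}}$ satisfies the hypotheses of Lemma A.2 by (2.1), and the block $\Gamma_{ik}$ is kept exactly when $|\int g\,d\hat F_n|>2\tau$. Square (A.4), take expectations and sum over the at most $b2^i$ nonempty blocks. This gives

$$\rho_i\le c\,\omega_i+c\,2^{i/2}n^{-d-1},\qquad 0\le i\le R. \tag{A.6}$$

If $p>2$, then (2.2) allows us to replace $p$ by $2$ and $\sigma$ by $s$, at the cost of a larger $M$. So assume that $p\le2$, and set

$$J=\big(n\,l^{(2-p)/p}\big)^{1/(2s+1)},\qquad \varepsilon_n=J^{d+1/2}n^{-1/2}.$$

Up to a constant factor, $\varepsilon_n^2$ is the rate claimed in (i) or (ii). By (A.6),

$$\rho+\sum_{i\ge0}2^{id}\rho_i\le c\,(I_1+I_2+I_3+I_4), \tag{A.7}$$

where

$$I_1=\rho+n^{-d-1}\sum_{i\le R}2^{i(d+1/2)},\qquad I_2=\sum_{2^i\le J}2^{id}\omega_i,$$

$$I_3=\sum_{2^i>J}2^{id}\omega_i,\qquad I_4=\sum_{i>R}2^{id}|\theta_{i\cdot}|.$$

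We show that $I_1\le cn^{-1/2}\le c\varepsilon_n$ in all cases, and that $I_2,I_3,I_4\le c\varepsilon_n$ when $s>d$. This suffices. For $s>d$ the theorem then follows from (A.5) and (A.7). The case $s=d$ occurs only in (i), where the claim is that the risk is bounded. There, the equality in (A.5), together with (A.6) and $\omega_i\le|\theta_{i\cdot}|$, bounds the risk by $cI_1^2+c\|f^{(d)}\|_2^2\le c$.

When $s>d$ we shall use

$$p\sigma>2d,\qquad \sigma-d>\frac{s-d}{2s+1}. \tag{A.8}$$

For $p=2$ both inequalities are immediate, since $\sigma=s$. For $p<2$ the hypothesis of (ii) reads $p\sigma\ge2d+1$. This gives the first inequality, and also $\sigma-d>1/2$, which gives the second.

*Bound for $I_1$:* Apply (A.3) with $t=0$ to each of the finitely many bounded functions $(-1)^d\phi_j^{(d)}$, extended by zero outside $D$. This gives $\rho^2\le c/m+ce^{-nh^2/2}\le c/n$. Since $2^R\le n$, the second term of $I_1$ is also at most $cn^{-1/2}$.

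*Bound for $I_2$:* Level $i$ has at most $b2^i/l+2$ nonempty blocks, so $\omega_i^2\le(b2^i+2l)/n$. Since $J\ge n^{1/(2s+1)}$,

$$I_2\le cn^{-1/2}\big(J^{d+1/2}+J^d\,l^{1/2}\log(2J)\big)\le c\varepsilon_n.$$

*Bound for $I_3$:* In each block use $\min(x^2,y^2)\le x^py^{2-p}$ and $|\cdot|\le|\cdot|_p$. Then

$$\omega_i^2\le(l/n)^{1-p/2}\,|\theta_{i\cdot}|_p^p\le c\,(l/n)^{1-p/2}\,2^{-ip\sigma}.$$

Since $1+p\sigma=p(2s+1)/2$, we have $(l/n)^{1-p/2}=J^{1+p\sigma}/n$. By the first inequality in (A.8), $I_3$ is dominated by a convergent geometric series, and

$$I_3\le c\,\big(J^{1+p\sigma}/n\big)^{1/2}J^{d-p\sigma/2}=c\varepsilon_n.$$

*Bound for $I_4$:* We have $|\theta_{i\cdot}|\le|\theta_{i\cdot}|_p\le M2^{-i\sigma}$ and $2^{-R}\le2l^2/n$. By the second inequality in (A.8),

$$I_4\le c\,(l^2/n)^{\sigma-d}\le c\,n^{-(s-d)/(2s+1)}\le c\varepsilon_n.\qquad\square$$

**Proof of Theorem 3.2.** Take $g_{ij}=\psi_{ij}$. Let $\alpha_j,\theta_{ij}$ be the coefficients of $f$, and let $\hat\alpha_j,\tilde\theta_{ij}$ be those of $\hat f_0$. Again $|\theta_{i\cdot}|_p\le M2^{-i\sigma}$, and Lemma A.2 applies with $1$ in place of $B$. Hence (A.6), (A.7) and the four bounds hold unchanged, and $\rho+\sum_i2^{id}\rho_i\le c\varepsilon_n$.

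By (2.1), the $d$-th derivative of $\sum_jv_j\psi_{ij}$ has norm at most $B^{1/2}2^{id}|v|$. Since $\sum_i2^{id}|\theta_{i\cdot}|<\infty$, the wavelet series of $f$ may be differentiated $d$ times term by term in $L^2(D)$. Minkowski's inequality now gives

$$\big(E\|(\hat f_0)^{(d)}-f^{(d)}\|_2^2\big)^{1/2}\le c\rho+B^{1/2}\sum_{i\ge0}2^{id}\rho_i\le c\varepsilon_n.\qquad\square$$

## References

Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā A*, 29, 373–382.

Bitouzé, D., Laurent, B., & Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 35, 735–763.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*, 27, 898–924.

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electronic Journal of Statistics*, 1, 331–346.

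Chesneau, C. (2008). Wavelet estimation via block thresholding: a minimax study under $L^p$ risk. *Statistica Sinica*, 18, 1007–1024.

Chicken, E., & Cai, T. (2005). Block thresholding for density estimation: local and global adaptivity. *Journal of Multivariate Analysis*, 95, 76–106.

Cohen, A. (2003). *Numerical analysis of wavelet methods*. Amsterdam: Elsevier.

Cohen, A., Daubechies, I., & Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 54–81.

Delyon, B., & Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, 3, 215–228.

Efron, B. (1967). The two sample problem with censored data. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 4 (pp. 831–853).

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

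Hall, P., Kerkyacharian, G., & Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Annals of Statistics*, 26, 922–942.

Hall, P., & Patil, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Annals of Statistics*, 23, 905–928.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kaplan, E. L., & Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53, 457–481.

Li, L. (2003). Non-linear wavelet-based density estimators under random censorship. *Journal of Statistical Planning and Inference*, 117, 35–58.

Li, L. (2008). On the block thresholding wavelet estimators with censored data. *Journal of Multivariate Analysis*, 99, 1518–1543.

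Navarro, F., Chesneau, C., Fadili, J., & Sassi, T. (2013). Block thresholding for wavelet-based estimation of function derivatives from a heteroscedastic multichannel convolution model. *Electronic Journal of Statistics*, 7, 428–453.

Prakasa Rao, B. L. S. (1996). Nonparametric estimation of the derivatives of a density by the method of wavelets. *Bulletin of Informatics and Cybernetics*, 28, 91–100.

Shirazi, E., Chaubey, Y. P., Doosti, H., & Nirumand, H. A. (2012). Wavelet based estimation for the derivative of a density by block thresholding under random censorship. *Journal of the Korean Statistical Society*, 41, 199–211.

Stute, W. (1995). The central limit theorem under random censorship. *Annals of Statistics*, 23, 422–439.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 28–76.

Triebel, H. (1983). *Theory of function spaces*. Basel: Birkhäuser.

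Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.
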